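# The exact error constant of forward-time quantum simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum system with Hamiltonian $H_1+\cdots+H_L$ is commonly simulated by running the terms one at a time and forward in time. We study the smallest worst-case operator-norm error attainable with $m$ such calls. The terms are black boxes of arbitrary dimension with $\|H_\ell\|\le\lambda_\ell$, and auxiliary qubits may control the calls. If no $\lambda_\ell$ exceeds the sum of the others, the optimal error at time $T$ is asymptotic to $\tau^3/(48m^2)$ as $m\to\infty$, where $\tau=T\sum_\ell\lambda_\ell$. The number of terms does not enter. For equal norm bounds, $\tau\ge1$ and large $m$, every deterministic or random forward product formula is worse by a factor of order at least $L$. As a consequence, the leading constant in the mean square error bound for Monte Carlo quantum simulation can be made free of $L$.

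## 1. Introduction

Computer simulation of a quantum system usually starts by splitting the Hamiltonian into terms $H_1,\ldots,H_L$ whose separate evolutions are easy to carry out. Wang (2011) studied the statistics of this procedure. He approximated the evolution by the symmetric Trotter formula, averaged repeated measurements, and showed that a budget of $N$ steps gives a mean square error (MSE) of order $N^{-4/5}$. Each of these steps passes twice through all the terms. If every use of a term is charged to the budget, the leading constant grows with $L$, even when the total strength of the terms is held fixed. This paper asks whether that growth is necessary, and what the best constant for the simulation error is.

We retain two features of Wang's scheme: terms are applied one at a time, and only forward in time. Each application is a *call*. Suppose that $\|H_\ell\|\le\lambda_\ell$, let $T$ be the final time, and put $\tau=T\sum_\ell\lambda_\ell$. With $m$ calls, the symmetric formula has error $O(L^2\tau^3/m^2)$. For equal norm bounds, permuting the terms at random lowers the leading term to $O(L\tau^3/m^2)$ [Childs, Ostrander and Su (2019)]. Sampling the terms independently removes $L$, but gives the slower rate $O(\tau^2/m)$ [Campbell (2019)].

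We show that an auxiliary register controlling the calls removes $L$ while keeping the faster rate. Our circuit has error $(1+o(1))\tau^3/(48m^2)$ as $m\to\infty$. When no norm bound exceeds the sum of the others, the constant $1/48$ is optimal among all circuits with forward black-box access to terms of arbitrary dimension. We also prove that the factor $L$ of Childs, Ostrander and Su cannot be removed from any random forward product formula. The gain therefore comes from quantum control. These are high-precision results: our circuit needs $m$ to exceed a large power of $L$.

Section 2 reviews the setting and earlier work. Section 3 describes the circuit, states the theorems with their statistical consequence, and gives the proofs. Section 4 works out an example.

## 2. Brief background review

### 2.1. Quantum dynamics and measurement

Let $\mathcal H=\mathbb C^d$ and $L\ge2$. Fix $T>0$ and positive numbers $\lambda_1,\ldots,\lambda_L$. Hermitian operators $H_1,\ldots,H_L$ on $\mathcal H$ are *admissible* if $\|H_\ell\|\le\lambda_\ell$ for all $\ell$. Write $H=\sum_\ell H_\ell$. For an initial state $\rho$ and an observable $\mathbf X$ with $\|\mathbf X\|\le1$, the quantity of interest is
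$$\theta=\operatorname{tr}(\mathbf Xe^{-iTH}\rho e^{iTH}).$$
The Monte Carlo estimator $\hat\theta$ averages the results of measuring $\mathbf X$ in $n$ independent runs of an approximate evolution. If each run makes $m$ calls, the total cost is $mn$.

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. A subscript indicates dependence on a parameter.

### 2.2. Product formulas

A *forward product formula* is a product $e^{-it_mH_{\ell_m}}\cdots e^{-it_1H_{\ell_1}}$ with all $t_j\ge0$. In a *random* formula, the sequence $(\ell_j,t_j)$ is drawn afresh for each run, from a law that does not depend on the terms, the state or the observable. Wang's scheme iterates
$$U_\delta=[e^{-i\delta H_1/2}\cdots e^{-i\delta H_L/2}][e^{-i\delta H_L/2}\cdots e^{-i\delta H_1/2}].\tag{1}$$

Forward product formulas have order at most two [Sheng (1989) and Suzuki (1991)], and Chin (2006) gave a quantitative version for two terms. The earlier lower bound closest to ours is that of Zhang (2009). It states that deterministic and random forward product formulas need $\Omega(T^{3/2}\epsilon^{-1/2})$ factors for error $\epsilon$. These results do not treat quantum control or the growth in $L$. Zlokapa, Allen and Harrow (2026) proved lower bounds involving $L$ for gate counts and classical queries. For other tasks made harder by the absence of time reversal, see Tang and Wright (2025) and Allen et al. (2026).

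Faster rates are available with other resources. Backward evolution permits a cost polylogarithmic in $1/\epsilon$ [Low, Kliuchnikov and Wiebe (2019) and Murota, Dai and Koczor (2026)]. So does an oracle that encodes all terms in superposition [Low and Chuang (2019)]. Extrapolation across runs estimates $\theta$ accurately without preparing an accurate final state [Watson and Watkins (2025)]. Our lower bounds do not apply to those methods.

### 2.3. Forward circuits

Let $\mathcal K$ be a finite-dimensional *register* with a distinguished unit vector $|0\rangle$. A call is a unitary operator on $\mathcal K\otimes\mathcal H$ of the form
$$O=\exp(-iS\otimes H_\ell),\qquad S\ge0.$$
It runs the single term $H_\ell$ for a nonnegative time selected by the register. If $S$ has rank one, the call is an ordinary controlled evolution.

A *forward circuit* with $m$ calls is a product $W=G_mO_m\cdots G_1O_1G_0$. The gates $G_j$ are arbitrary unitary operators on $\mathcal K\otimes\mathcal H$. The gates, the matrices $S$ and the indices $\ell$ may depend on $d$, $T$ and the norm bounds, but not on the terms themselves.

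As in Wang (2011), the error is measured in operator norm:
$$\Gamma(W)=\sup_{H_1,\ldots,H_L}\ \max_{\|\psi\|=1}\bigl\|W(|0\rangle\otimes\psi)-|0\rangle\otimes e^{-iTH}\psi\bigr\|,$$
where the supremum is over admissible terms. Thus the register must be returned to its initial state. The optimal error over all dimensions is
$$\epsilon_m=\sup_d\ \inf_W\ \Gamma(W),$$
where $W$ ranges over forward circuits with $m$ calls in dimension $d$.

## 3. Statistical analysis of forward simulation

### 3.1. Simulation with a control register

In a plain sweep through the terms, $H_k$ is applied when the earlier terms are half a step ahead of it and the later terms are half a step behind. We use the register to cancel these offsets.

Let the register have basis $|0\rangle,|1\rangle,\ldots,|L\rangle$, and let $L\times L$ matrices act on the span of the last $L$ vectors. Fix $0<\eta\le1$ and an integer $p\ge3$. Define
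$$\Sigma_{k\ell}=\operatorname{sgn}(k-\ell),\qquad Q=(\Sigma-\eta^2I)(\Sigma+\eta^2I)^{-1}.$$
Since $\Sigma$ is real and antisymmetric, $Q$ is orthogonal. Put $V_0=V_p=0$ and
$$V_s=\frac1{2\eta}Q^s(\eta^2I-\Sigma)\quad(0<s<p),\qquad |u_{s\ell}\rangle=|0\rangle+(V_s-V_{s-1})|\ell\rangle\quad(1\le s\le p).\tag{2}$$
The main part of our circuit consists of $p$ sweeps. Sweep $s$ makes the calls
$$\exp\bigl(-i\delta\,|u_{s\ell}\rangle\langle u_{s\ell}|\otimes H_\ell\bigr)\tag{3}$$
in the order $\ell=1,\ldots,L$, except that the last sweep uses the reverse order.

Up to small remainders, the third-order error of these sweeps has two parts. One is a multiple of $\sum_\ell H_\ell^3$, which does not mix different terms. The other is a sum of products that begin or end with $H$. We shall cancel the second part by a correction that uses a negligible share of the calls.

### 3.2. Optimal error and Monte Carlo accuracy

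**Theorem 3.1.** *Let $0<\zeta<1$.*

(i) *If $m\ge(L/\zeta)^C\max(1,\tau)$, then*
$$\epsilon_m\le(1+\zeta)\frac{\tau^3}{48m^2}.$$
*One circuit achieves this in every dimension, and it acts on the system only through its calls.*

(ii) *If $\max_\ell\lambda_\ell\le\frac12\sum_\ell\lambda_\ell$, then for all $m\ge1$,*
$$\epsilon_m\ge\min\Bigl\{(1-\zeta)\frac{\tau^3}{48m^2},\ c_\zeta\min(1,\tau)\Bigr\}.$$

*In particular, under the condition in* (ii), $\lim_{m\to\infty}m^2\epsilon_m=\tau^3/48$.

Classical randomization cannot take the place of the register.

**Theorem 3.2.** *Assume that the $\lambda_\ell$ are equal, $\tau\ge1$, $m\ge L\tau$ and $d\ge L+2$. Every deterministic or random forward product formula with $m$ factors satisfies*
$$\sup|\mathbb E\hat\theta-\theta|\ge c\min\{1,\ L\tau^3/m^2\},$$
*where the supremum is over admissible terms, states and observables with $\|\mathbf X\|\le1$.*

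**Corollary 3.3.** *Fix $T$ and the norm bounds, and let the budget $N\ge mn$ tend to infinity. The circuits of Theorem 3.1, with $m\sim(N\tau^6/144)^{1/5}$ and $n=\lfloor N/m\rfloor$, give*
$$\sup\mathbb E(\hat\theta-\theta)^2\le\Bigl(\frac54+o(1)\Bigr)\Bigl(\frac{\tau^6}{144}\Bigr)^{1/5}N^{-4/5}.$$
*If the $\lambda_\ell$ are equal, $\tau\ge1$ and $d\ge L+2$, then for large $N$ every random forward product formula, with any allocation of $m$ and $n$, has worst-case MSE at least $cL^{2/5}\tau^{6/5}N^{-4/5}$.*

*Proof.* A circuit has bias at most $2\Gamma(W)$, and the variance of $\hat\theta$ is at most $1/n$. The MSE is therefore at most $(1+o(1))\{m/N+\tau^6/(576m^4)\}$, which gives the first claim.

For the second claim put $m_*=(L^2\tau^6N)^{1/5}$. If $m\ge m_*$, take all terms zero and a measurement with equally likely results $\pm1$. The MSE is then $1/n\ge m_*/N$. If $m<m_*$, pad the formula to $\lceil m_*\rceil$ factors. For large $N$, Theorem 3.2 gives a squared bias of at least $cL^2\tau^6/m_*^4=cm_*/N$. ∎

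The proof of Theorem 3.1 also gives an allocation of the calls: the term $H_\ell$ receives a share approximately proportional to $\lambda_\ell$. The sharp constant concerns the error $\Gamma$, and we do not claim that the MSE constant is sharp. We also leave open the exact constant when one norm bound exceeds the sum of the others.

### 3.3. Proof of Theorem 3.1(i)

Let $x_1,\ldots,x_L$ be noncommuting variables and put $x=\sum_\ell x_\ell$. A *block* with $q$ calls is a product
$$B=e^{S_q\otimes x_{\ell_q}}\cdots e^{S_1\otimes x_{\ell_1}},\qquad S_j\ge0,$$
regarded as a power series. Its *duration* is $D=\sum_j\|S_j\|$. For a polynomial $E$, let $|E|$ be the sum of the norms of its coefficients. The part of $B$ of degree $k$ has norm at most $D^k/k!$. We write $\mathcal O_k$ for terms of degree at least $k$.

Proposition 3.1 below supplies a block and a number $t\ge1$ such that
$$B|0\rangle=|0\rangle\Bigl(e^{tx}-\frac t{12}\sum_\ell x_\ell^3+E\Bigr)+\mathcal O_4,\qquad |E|\le\zeta Lt,\qquad q\le(1+\zeta)Lt,\tag{4}$$
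with $q,D\le(L/\zeta)^C$. Comparing the terms of degree one shows that $Lt\le D$.

Suppose first that the norm bounds are equal. Rescale time so that $\lambda_\ell=1$ and $\tau=LT$. Substitute $x_\ell=-i\delta H_\ell$ with $D\delta\le1$, and put $\delta'=\delta(1+\delta^2/16)$. Then
$$e^{-it\delta'H}=e^{-it\delta H}-\frac{it\delta^3}{16}H+O(D^4\delta^4).$$
The Chebyshev bound $|y^3-3y/4|\le1/4$ holds on $[-1,1]$. Hence (4) gives
$$\begin{aligned}\bigl\|B|0\rangle-|0\rangle e^{-it\delta'H}\bigr\|&\le\frac{t\delta^3}{12}\sum_\ell\Bigl\|H_\ell^3-\frac34H_\ell\Bigr\|+\zeta Lt\delta^3+CD^4\delta^4\\&\le Lt\delta^3\Bigl(\frac1{48}+\zeta+CD^4\delta\Bigr).\end{aligned}$$

Repeat the block $J=\lfloor m/q\rfloor$ times, with $\delta$ chosen so that $Jt\delta'=T$. If $m\ge2q/\zeta$, then $Jq\ge m/(1+\zeta)$, and so
$$\delta\le\frac T{Jt}\le(1+\zeta)^2\frac\tau m.$$
The assumed lower bound on $m$ ensures $m\ge2q/\zeta$, $D\delta\le1$ and $CD^4\delta\le\zeta$. The errors of the repetitions add, because $B$ is unitary. The total error is at most
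$$\tau\delta^2\Bigl(\frac1{48}+2\zeta\Bigr)\le(1+C\zeta)\frac{\tau^3}{48m^2}.$$

For general norm bounds, put $\lambda=\zeta\sum_\ell\lambda_\ell/L$ and $k_\ell=\lceil\lambda_\ell/\lambda\rceil$. Replace $H_\ell$ by $k_\ell$ copies of $H_\ell/k_\ell$. There are now at most $L/\zeta+L$ terms, each of norm at most $\lambda$, and $\tau$ has grown by a factor of at most $1+\zeta$. A call to a copy is a call to $H_\ell$. Applying the equal case and replacing $\zeta$ by $\zeta/C$ proves (i). It remains to construct the block.

**Proposition 3.1.** *For $0<\zeta<1$, there is a block satisfying* (4) *with $t\ge1$ and $q,D\le(L/\zeta)^C$.*

*Proof.* Say that a block has *type* $(t,E)$, where $t>0$ and $E$ is a homogeneous cubic polynomial, if
$$B|0\rangle=|0\rangle(1+tx)+\mathcal O_2,\qquad\langle0|B|0\rangle=e^{tx}+E+\mathcal O_4.$$

*Step 1. Operations on blocks.* Multiplying every $S_j$ by $K>0$ changes the type to $(Kt,K^3E)$.

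Types add under multiplication of blocks. To see this, put $\Pi=I-|0\rangle\langle0|$. The coefficients of degree one are Hermitian, so both $\Pi B|0\rangle$ and $\langle0|B\Pi$ are $\mathcal O_2$. For two blocks with types it follows that
$$\langle0|B'B|0\rangle=\langle0|B'|0\rangle\langle0|B|0\rangle+\mathcal O_4.$$

Amplitude left outside $|0\rangle$ can be removed by concatenated decoupling, as in Khodjasteh and Lidar (2005). Put $Z=I-2\Pi$. Then $ZBZ$ is a block of the same type as $B$, with matrices $ZS_jZ$. If $\Pi B|0\rangle=\mathcal O_k$, then
$$\Pi(ZBZ)B|0\rangle=-\Pi B|0\rangle\langle0|B|0\rangle+\Pi B\Pi B|0\rangle=\mathcal O_{k+1},$$
because $B=I+\mathcal O_1$. Two such doublings give $\Pi B|0\rangle=\mathcal O_4$, and they multiply $q$, $D$, $t$ and $E$ by four. It is thus enough to find a block of type $(t,-\frac t{12}\sum_\ell x_\ell^3+E)$ obeying the stated bounds.

*Step 2. The sweeps.* Let $B$ be the block given by (2) and (3), with $-i\delta H_\ell$ replaced by $x_\ell$. Telescoping gives $\sum_s|u_{s\ell}\rangle=p|0\rangle$, so $B|0\rangle=|0\rangle(1+px)+\mathcal O_2$.

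Number the calls chronologically. Call $a$ has vector $u_a$, variable $x_{(a)}$ and $\kappa_a=\|u_a\|^2$. It equals
$$I+|u_a\rangle\langle u_a|\Bigl(x_{(a)}+\frac{\kappa_a}2x_{(a)}^2+\frac{\kappa_a^2}6x_{(a)}^3\Bigr)+\mathcal O_4.$$
Define $\Phi_{ab}=\langle u_a|u_b\rangle$ for $a>b$, $\Phi_{aa}=\kappa_a/2$, and $\Phi_{ab}=0$ for $a<b$. Since $\langle0|u_a\rangle=1$, multiplying out gives
$$\begin{aligned}\langle0|B|0\rangle={}&1+px+\sum_{a,b}\Phi_{ab}x_{(a)}x_{(b)}\\&+\sum_{a',a,b}\Phi_{a'a}\Phi_{ab}x_{(a')}x_{(a)}x_{(b)}-\frac1{12}\sum_a\kappa_a^2x_{(a)}^3+\mathcal O_4.\end{aligned}\tag{5}$$
The last sum changes the diagonal coefficient $\kappa_a^2/4$ of the triple sum to its true value $\kappa_a^2/6$.

Let $a$ be the call to term $k$ in sweep $s$, and let $\phi_\ell(s,k)$ be the sum of $\Phi_{ab}$ over all calls $b$ to term $\ell$. We have $\Phi_{ab}+\Phi_{ba}=\langle u_a|u_b\rangle$. Therefore the sum of $\Phi_{a'a}$ over all calls $a'$ to term $j$ equals $p-\phi_j(s,k)$. With $\Delta_s=V_s-V_{s-1}$,
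$$\phi_\ell(s,k)=s-\frac12+\frac12\bigl[\Delta_s^{\mathsf T}(V_s+V_{s-1})\bigr]_{k\ell}\pm\frac12\Sigma_{k\ell}\bigl(1+[\Delta_s^{\mathsf T}\Delta_s]_{k\ell}\bigr),$$
where the minus sign applies only to the last sweep.

For $1<s<p$, definition (2) gives $\Delta_s=\eta Q^s$ and $V_s+V_{s-1}=-Q^s\Sigma/\eta$. The offsets cancel exactly:
$$\phi_\ell(s,k)=s-\tfrac12,\qquad\|u_{sk}\|^2=1+\eta^2.$$
For $0<s<p$, the matrix $Y=V_s^{\mathsf T}V_s=(\eta^4I-\Sigma^2)/(4\eta^2)$ does not depend on $s$. In the two end sweeps we therefore have
$$\phi_\ell(1,k)=\tfrac12+r_{k\ell},\qquad\phi_\ell(p,k)=p-\tfrac12-r_{k\ell},\qquad r_{k\ell}=\tfrac12Y_{k\ell}+\tfrac12\Sigma_{k\ell}(1+Y_{k\ell}).$$
Since $|Y_{k\ell}|\le L/(2\eta^2)$, both $|r_{k\ell}|$ and the values of $\kappa_a$ in these sweeps are at most $L/\eta^2$.

The coefficient of $x_kx_\ell$ in (5) is $\sum_s\phi_\ell(s,k)=p^2/2$, as required. The coefficient of $x_jx_kx_\ell$ in the triple sum is
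$$\sum_s\{p-\phi_j(s,k)\}\phi_\ell(s,k)=\frac{p^3}6+\frac p{12}+(p-1)(r_{kj}+r_{k\ell})-2r_{kj}r_{k\ell}.$$
Define
$$z_k=\sum_\ell\Bigl\{(p-1)r_{k\ell}+\frac p{24}\Bigr\}x_\ell,\qquad P=\sum_k(z_kx_kx+xx_kz_k).$$
The sweeps make $pL$ calls and have type
$$\Bigl(p,\ P-\frac p{12}\sum_\ell x_\ell^3+E_1\Bigr),\qquad|E_1|\le\frac{3L^5}{\eta^4}+\frac{pL\eta^2}4.\tag{6}$$

*Step 3. A block that cancels $P$.* For the moment allow factors $\exp(\sum_\ell S_\ell\otimes x_\ell)$ with all $S_\ell\ge0$, and assign them the duration $\sum_\ell\|S_\ell\|$. Step 1 applies without change. We need two constructions, both on the span of $|0\rangle$ and $|1\rangle$.

First put $|u_\pm\rangle=|0\rangle\pm|1\rangle/\sqrt2$ and $g=\frac23(e^{3x/2}-1)$. Then
$$\langle0|e^{|u_-\rangle\langle u_-|\otimes x}e^{|u_+\rangle\langle u_+|\otimes x}|0\rangle=1+2g+\tfrac12g^2=1+2x+2x^2+\tfrac32x^3+\mathcal O_4.$$
Since $|u_+\rangle+|u_-\rangle=2|0\rangle$, this product has type $(2,x^3/6)$.

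Second, let $y=\sum_\ell\beta_\ell x_\ell$ be a real linear form with $|\beta_\ell|\le\beta$. Let $\mu>0$ and $\sigma_x=|0\rangle\langle1|+|1\rangle\langle0|$. Put
$$B_\pm=\exp\Bigl(\mu\sum_\ell(\beta I\pm\beta_\ell\sigma_x)\otimes x_\ell\Bigr),\qquad B=B_-\exp\bigl(\mu^{-2}|1\rangle\langle1|\otimes x_k\bigr)B_+.$$
The matrices $\beta I\pm\beta_\ell\sigma_x$ are nonnegative. Through degree two, $B_-B_+$ equals $e^{2\mu\beta x}+\mu^2\beta\,\sigma_x\otimes[x,y]$, and the last term has zero $(0,0)$ entry. The middle factor adds
$$\langle0|B_-|1\rangle\bigl(e^{x_k/\mu^2}-1\bigr)\langle1|B_+|0\rangle=-yx_ky+\mathcal O_4$$
to that entry. Hence $B$ has type $(2\mu\beta,-yx_ky+E_0)$ with $|E_0|\le(4\mu L\beta)^3$.

For $M\ge1$, the forms $y_k=Mx+z_k/M$ satisfy
$$\sum_ky_kx_ky_k=M^2x^3+P+M^{-2}\sum_kz_kx_kz_k.$$
Apply the second construction to each pair $(y_k,k)$. Append the first construction scaled by $(6M^2)^{1/3}$, which cancels the multiple of $x^3$. Choose $M$ so that $M^{-2}\sum_k|z_k|^2\le1/3$. Then, with $\beta$ bounding the coefficients of all the $y_k$, choose $\mu$ so that $L(4\mu L\beta)^3\le1/3$. The cubic part of the resulting type is within $2/3$ of $-P$.

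Finally, replace each factor $\exp(\sum_\ell S_\ell\otimes x_\ell)$ by $J'$ steps of the symmetric formula (1). This preserves the total duration $D'$ and all terms of degree at most two. It changes the cubic terms by at most $D'^3/J'^2$, which we make at most $1/3$. We obtain a genuine block, with $q'$ calls say, of type
$$(t',-P+E_2),\qquad|E_2|\le1.\tag{7}$$

*Step 4. Assembly.* Multiply $K^3$ copies of (6) by one copy of (7) scaled by $K$. The polynomial $P$ cancels. The product has $q=K^3pL+q'$ calls and type $(t,-\frac t{12}\sum_\ell x_\ell^3+E)$, where
$$t=K^3p+Kt',\qquad|E|\le K^3\Bigl(\frac{3L^5}{\eta^4}+\frac{pL\eta^2}4+1\Bigr)+\frac{KLt'}{12}.$$
Take $\eta^2=\zeta$, $p=\lceil16L^4/\zeta^3\rceil$ and $K=\lceil(q'+t')/\zeta\rceil$. Then $|E|\le\zeta Lt$ and $q\le(1+\zeta)Lt$.

Each of $p$, $M$, $1/\mu$, $J'$ and $K$ can be taken polynomial in $L/\zeta$ and the parameters chosen before it. Hence $q,D\le(L/\zeta)^C$. ∎

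### 3.4. Proof of Theorem 3.1(ii)

We continue the circuit analytically to dissipative terms, chosen so that the exact evolution of a certain state loses no norm. An accurate circuit can then lose only a little norm, while each of its calls must lose a definite amount. Three auxiliary propositions are proved after the main argument.

By Proposition 3.2, on letting $d\to\infty$, it suffices to treat circuits on $\mathcal H=\mathbb C^2$ whose gates act only on the register. Let such a circuit have error at most $\epsilon$, where $0<\epsilon\le c_\zeta\min(1,\tau)$. We may assume $\zeta<1/8$ and $c_\zeta\le\zeta^2$.

For a unit vector $e_0$ and vectors $b_\ell\perp e_0$ with $\|b_\ell\|^2\le1/2$, define
$$A_\ell(z,w)=|b_\ell\rangle\langle e_0|+|e_0\rangle\langle b_\ell|+z(I-|e_0\rangle\langle e_0|)+wI,\qquad H_\ell=\lambda_\ell A_\ell(z,w).\tag{8}$$
For real $z$ and $w\ge0$ we have $\|A_\ell\|\le w+|z|/2+(z^2/4+1/2)^{1/2}$. The terms are thus admissible when $|z|\le1/2-2w$.

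The hypothesis says that the $\lambda_\ell$ are the side lengths of a closed, possibly degenerate, plane polygon. We can therefore choose the $b_\ell$ in the complex line $e_0^\perp$ with $\|b_\ell\|^2=1/2$ and $\sum_\ell\lambda_\ell b_\ell=0$. Then $e^{-iTH}e_0=e^{-i\tau w}e_0$ for every $z$.

Write $W(z,w)$ for the circuit with these terms, and put
$$F_w(z)=\langle0,e_0|W(z,w)|0,e_0\rangle.$$
This function is entire in $z$. All running times are nonnegative, so every call is a contraction when $\operatorname{Im}z\le0$. Hence $|F_w|\le1$ there.

Set $R=1/\zeta$, $w_0=\zeta/\max(1,\tau)$ and $a=1/2-2\zeta$. Let $w\in\{0,w_0\}$. For $z\in[-a,a]$, the number $f(z)=e^{i\tau w}F_w(z)$ is the inner product of two unit vectors at distance at most $\epsilon$. Thus $|\operatorname{Im}f|\le\epsilon$ and $1-\operatorname{Re}f\le\epsilon^2$. Proposition 3.3, with $\vartheta=\zeta$, yields
$$|F_w(-iR)-e^{-i\tau w}|\le\gamma,\qquad\gamma=\epsilon\,\frac{1+\zeta}{1-\zeta}\Bigl(\frac Ra+2\Bigr)\le2R\epsilon(1+C\zeta).\tag{9}$$

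Now fix $z=-iR$. We compare the two values of $w$ by a hybrid argument in the manner of Bennett et al. (1997). The $j$th call has the form
$$O_j(w)=\sum_t\Pi_{jt}\otimes e^{-itw}e^{-itA_{\ell_j}(-iR,0)},$$
where $t\ge0$ runs over the eigenvalues of $\lambda_{\ell_j}S_j$ and the $\Pi_{jt}$ are its spectral projections. The norm $\nu(t)=\|e^{-itA_\ell(-iR,0)}\|$ does not depend on $\ell$.

Let $\psi_j$ be the vector entering call $j$ when $W(-iR,0)$ is applied to $|0,e_0\rangle$. Let $\varphi_j$ be the vector entering $O_j(w_0)^\dagger$ when $W(-iR,w_0)^\dagger$ is applied to $|0,e_0\rangle$. Put
$$\pi_{jt}=\tfrac12\bigl(\|\Pi_{jt}\psi_j\|^2+\|\Pi_{jt}\varphi_j\|^2\bigr).$$
By (9), each of the two passes ends with norm at least $1-\gamma$, and so loses at most $2\gamma$ in squared norm. Summing the losses over the calls gives
$$\sum_{j,t}\pi_{jt}\{1-\nu(t)^2\}\le2\gamma,\qquad\text{while}\qquad\sum_{j,t}\pi_{jt}\le m.\tag{10}$$
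Telescoping gives
$$|F_{w_0}(-iR)-F_0(-iR)|=\Bigl|\sum_j\langle\varphi_j|O_j(w_0)-O_j(0)|\psi_j\rangle\Bigr|\le w_0\sum_{j,t}\pi_{jt}\,t\,\nu(t).$$

By (9), the left side is at least $(1-\zeta)\tau w_0-2\gamma$. Bound the right side by Proposition 3.4, Hölder's inequality and (10). Dividing by $w_0$, we find
$$\begin{aligned}(1-\zeta)\tau&\le(1+\zeta)m^{2/3}\Bigl(\frac{24\gamma}R\Bigr)^{1/3}+C_\zeta\gamma+\frac{2\gamma}{w_0}\\&\le(1+C\zeta)(48m^2\epsilon)^{1/3}+C_\zeta\,\epsilon\max(1,\tau).\end{aligned}$$
The last term is at most $\zeta\tau$ if $c_\zeta$ is small enough. Hence $48m^2\epsilon\ge(1-C\zeta)\tau^3$, and replacing $\zeta$ by $\zeta/C$ proves (ii).

**Proposition 3.2.** *Suppose a forward circuit in dimension $d\ge2$ has $m$ calls and error $\epsilon$. Then some forward circuit in dimension two, with $m$ calls and gates acting only on the register, has error at most $\epsilon+4m/\sqrt{d-1}$.*

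*Proof.* The new register $\widehat{\mathcal K}$ is the space of linear maps $M:\mathcal H\to\mathcal K\otimes\mathcal H$, with squared norm $\operatorname{tr}(M^\dagger M)/d$. It contains $\mathcal K$ isometrically, if we identify $\omega\in\mathcal K$ with the map $\psi\mapsto\omega\otimes\psi$. Let each old gate act on $\widehat{\mathcal K}$ by left multiplication, which is unitary. Extend each $S_j$ by zero on $\mathcal K^\perp$. This defines the new circuit.

Let $V:\mathbb C^2\to\mathcal H$ be a uniformly random isometry, with columns $v_0,v_1$. For $\xi=\sum_aM_a\otimes e_a$ in $\widehat{\mathcal K}\otimes\mathbb C^2$, define the random vector $\mathcal J\xi=\sum_aM_av_a$. Since $\mathbb Ev_av_b^\dagger=\delta_{ab}I/d$, the map $\mathcal J$ is an isometry into $L^2$. It intertwines the new gates with the old ones, and it equals $I\otimes V$ on $\mathcal K\otimes\mathbb C^2$.

Given admissible $2\times2$ terms $h_\ell$, run the old circuit with $H_\ell=Vh_\ell V^\dagger$. Let $\Pi$ project onto $\mathcal K\otimes\mathbb C^2$. An old call $O$ and its new version $\widehat O$ satisfy
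$$O\mathcal J\xi-\mathcal J\widehat O\xi=(I\otimes V)(e^{-iS\otimes h_\ell}-I)\bigl[(I\otimes V^\dagger)\mathcal J\xi-\Pi\xi\bigr].$$
The bracket vanishes when $\xi=\Pi\xi$. When $\Pi\xi=0$, the components of each $M_a$ along an orthonormal basis of $\mathcal K$ are traceless $d\times d$ matrices. For any traceless matrix $M$,
$$\mathbb E|v_b^\dagger Mv_a|^2\le\frac{\operatorname{tr}(M^\dagger M)}{d(d-1)}.$$
For $a=b$ this follows from the fourth moments of a uniform unit vector, which give the value $\operatorname{tr}(M^\dagger M)/\{d(d+1)\}$. For $a\ne b$ it follows by conditioning on $v_a$.

Summing over the components and the two values of $b$, and using Cauchy–Schwarz in $a$, bounds the mean square of the bracket by $4\|\xi\|^2/(d-1)$. Each call thus contributes at most $4/\sqrt{d-1}$ to the $L^2$ distance between the old state and the image of the new state under $\mathcal J$. The map $\mathcal J$ also matches the initial states and the target states. As it is an isometry, the claim follows. ∎

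The next proposition is a harmonic measure estimate of Löwner type. Bounds of this kind are used for passive media by Gustafsson and Sjöberg (2010).

**Proposition 3.3.** *Let $f$ be analytic in the lower half-plane and continuous on its closure, with $|f|\le1$. Let $\epsilon,\epsilon_1>0$, and suppose that $|\operatorname{Im}f|\le\epsilon$ and $1-\operatorname{Re}f\le\epsilon_1$ on $[-a,a]$. Then for $R>0$ and $0<\vartheta<1$,*
$$|1-f(-iR)|\le\frac{\epsilon+\epsilon_1/\vartheta}{1-\vartheta}\Bigl(\frac Ra+2\Bigr).$$

*Proof.* Put $h=1-f+\epsilon_1/2$, which has positive real part, and $r=\epsilon+\epsilon_1/\vartheta$. For $\operatorname{Re}\xi>0$ let
$$\omega(\xi)=\frac1\pi\int_{-r}^r\frac{\operatorname{Re}\xi}{|\xi-iy|^2}\,dy.$$
This function is harmonic, with values in $(0,1)$. On $[-a,a]$ we have $\operatorname{Re}h\le3\epsilon_1/2$ and $|\operatorname{Im}h|\le\epsilon$, so
$$1-\omega(h)\le\frac2\pi\cdot\frac{3\epsilon_1/2}{r-\epsilon}\le\vartheta.$$
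The Poisson formula for the bounded harmonic function $\omega\circ h$ gives
$$\omega(h(-iR))\ge(1-\vartheta)\frac2\pi\arctan\frac aR\ge(1-\vartheta)\frac2\pi\cdot\frac a{R+a}.$$
On the other hand, $\omega(\xi)\le2r/\{\pi(|\xi|-r)\}$ when $|\xi|>r$. Therefore $|h(-iR)|\le r+r(R/a+1)/(1-\vartheta)$. Finally, $|1-f|\le|h|$. ∎

The cubic loss in the last proposition is the short-time behavior of a hypocoercive system; see Achleitner, Arnold and Carlen (2023).

**Proposition 3.4.** *With $R=1/\zeta$ and $\nu$ as above, for all $t\ge0$,*
$$t\,\nu(t)\le(1+\zeta)\Bigl[\frac{12\{1-\nu(t)^2\}}R\Bigr]^{1/3}+C_\zeta\{1-\nu(t)^2\}.$$

*Proof.* In a suitable orthonormal basis, the evolution $(\alpha(s),\beta(s))$ of a unit vector obeys
$$\alpha'=-i\beta/\sqrt2,\qquad\beta'=-i\alpha/\sqrt2-R\beta.$$
Its loss of squared norm by time $t$ is $2R\int_0^t|\beta|^2$. Uniformly over initial vectors, $\beta(s)=\beta_0+s\beta_1+O_R(s^2)$, where $\beta_1=-i\alpha(0)/\sqrt2-R\beta_0$. Minimizing over either coefficient shows that
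$$\int_0^t|\beta_0+s\beta_1|^2\,ds\ge\max\{t|\beta_0|^2/4,\ t^3|\beta_1|^2/12\}.$$
If $|\beta_0|\ge t$, this is at least $t^3/4$. Otherwise $|\beta_1|^2\ge1/2-O_R(t)$. The Taylor remainder has $L^2$ norm $O_R(t^{5/2})$, so in both cases
$$1-\nu(t)^2\ge\frac{Rt^3}{12}\{1-O_R(t)\}.$$
This proves the inequality on an interval $[0,t_0]$ with $t_0$ depending only on $\zeta$. For $t\ge t_0$ we have $\nu(t)\le\nu(t_0)^{\lfloor t/t_0\rfloor}$ with $\nu(t_0)<1$. There $t\nu(t)$ is bounded, and $1-\nu(t)^2$ is bounded away from zero. ∎

### 3.5. Proof of Theorem 3.2

Let $\epsilon>0$ bound the worst-case bias. We may assume that $\epsilon$ is smaller than a suitable absolute constant. Take orthonormal vectors $e_*,e_0,\ldots,e_L$. Define the terms by (8) on the span of $e_0,\ldots,e_L$, with
$$b_\ell=\frac1{\sqrt2}\Bigl(e_\ell-\frac1L\sum_{k=1}^Le_k\Bigr),$$
and let them vanish on its orthogonal complement. Note that $\sum_\ell b_\ell=0$.

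Let $W$ be the random product. Start from $(e_0+e_*)/\sqrt2$, and measure $\xi|e_*\rangle\langle e_0|+\bar\xi|e_0\rangle\langle e_*|$ with $|\xi|=1$. The expected result is $\operatorname{Re}\{\xi\,\mathbb E\langle e_0|W|e_0\rangle\}$. Since $\xi$ is arbitrary,
$$\bigl|e^{i\tau w}\,\mathbb E\langle e_0|W(z,w)|e_0\rangle-1\bigr|\le\epsilon$$
for $z\in[-1/4,1/4]$ and $w\in\{0,1/(8\tau)\}$. Proposition 3.3, with $\epsilon_1=\epsilon$, $\vartheta=1/2$ and $R=1$, gives the same inequality at $z=-i$ with $36\epsilon$ on the right.

Consider one realization at $z=-i$, $w=0$. Measure time so that the generators are the $A_\ell$. Let $t$ be the total running time, and let $\ell(s)$ be the term in use at time $s$. The state evolving from $e_0$ is $\alpha(s)e_0-iy(s)$, with $\alpha$ real and $y\in\mathbb R^L$, where
$$\alpha'=-\langle b_{\ell(s)},y\rangle,\qquad y'=\alpha b_{\ell(s)}-y.$$
Changing $w$ multiplies the final state by $e^{-itw}$. Adding the two bounds at $z=-i$, we find a realization with
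$$\{1-\alpha(t)\}+\Bigl\{1-\alpha(t)\cos\frac{\tau-t}{8\tau}\Bigr\}\le72\epsilon.$$
Both summands are nonnegative. For small $\epsilon$ this forces $t\ge\tau/2$. Since $(\alpha^2+\|y\|^2)'=-2\|y\|^2$, it also gives
$$\int_0^t\|y\|^2\,ds\le72\epsilon.\tag{11}$$

We have $y(0)=0$ and $\|y'\|\le2$, so $\|y(s)\|^3\le6\int_0^t\|y\|^2\le432\epsilon$. Moreover $\alpha^2+\|y\|^2\ge1-144\epsilon$ throughout. By continuity, $\alpha(s)\ge1/2$ for all $s$.

Take an interval of length $h\le1$ on which term $\ell$ is not used, and shift it to $[0,h]$. On this interval $y_\ell'+y_\ell=-\alpha/(\sqrt2L)$. Integrating against $\chi(s)=s(h-s)$ gives
$$\frac{h^3}{12\sqrt2L}\le\Bigl|\int_0^h(\chi-\chi')y_\ell\,ds\Bigr|\le\frac54h^{3/2}\Bigl(\int_0^hy_\ell^2\,ds\Bigr)^{1/2}.$$
Hence $\int_0^hy_\ell^2\,ds\ge ch^3/L^2$.

For each $\ell$, cut the part of $[0,\tau/2]$ where term $\ell$ is not used into intervals of length at most one. Over all $\ell$, this requires at most $m+L+L\tau/2\le3m$ intervals, and their total length is $(L-1)\tau/2$. By convexity and (11),
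$$72\epsilon\ge\frac c{L^2}\cdot\frac{\{(L-1)\tau/2\}^3}{(3m)^2}\ge\frac{cL\tau^3}{m^2}.$$
This completes the proof. ∎

## 4. An example

### 4.1. A shift register

The sweeps are especially simple for $\eta=1$. The $\ell$th column of $\Sigma+I$ consists of $\ell-1$ entries $-1$ followed by entries $+1$. The $\ell$th column of $\Sigma-I$ has one more entry $-1$. Thus $Q$ is the signed cyclic shift
$$Q|k\rangle=|k+1\rangle\quad(k<L),\qquad Q|L\rangle=-|1\rangle.$$
In an interior sweep $s$, the call (3) runs $H_\ell$ for time $2\delta$, conditional on the register state $(|0\rangle+Q^s|\ell\rangle)/\sqrt2$. The register needs only $\lceil\log_2(L+1)\rceil$ qubits.

Here $\kappa_a^2=4$ in the interior sweeps of (5). After the correction of Section 3.3, this choice gives the constant $1/12$ in place of $1/48$, again for every $L$. Smaller values of $\eta$ approach the optimum.

### 4.2. Comparison with the symmetric formula

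Let $L$ be even and $\lambda_\ell=1$. On one qubit, let the first $L/2$ terms equal the Pauli matrix $\sigma_x$ and the others equal $\sigma_z$. The exact evolution has eigenvalues $e^{\pm i\tau/\sqrt2}$. With $r$ steps, formula (1) becomes
$$U_{T/r}=e^{-ih\sigma_x/2}e^{-ih\sigma_z}e^{-ih\sigma_x/2},\qquad h=\frac\tau{2r}.$$
Its eigenvalues $e^{\pm i\varphi}$ satisfy $\cos\varphi=\cos^2h$, so
$$\varphi=\sqrt2\,h-\frac{\sqrt2}{12}h^3+O(h^5).$$

After adjacent calls to the same term are merged, the $r$ steps make $m=2(L-1)r+1$ calls. The distance between two unitary matrices is at least the distance from an eigenvalue of one to the spectrum of the other. Therefore, as $r\to\infty$,
$$\Gamma(U_{T/r}^r)\ge(1+o(1))\frac{\sqrt2\,\tau^3}{96r^2}=(1+o(1))\,2\sqrt2\,(L-1)^2\,\frac{\tau^3}{48m^2}.$$
To guarantee a given small error, the symmetric formula thus needs asymptotically at least $8^{1/4}(L-1)$ times as many calls as the circuit of Theorem 3.1. This factor is about $1.68$ for two terms and exceeds $166$ for a hundred terms.
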